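# Optimal Search for a Reversible Markov Target Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target moves among finitely many cells according to a known Markov chain. A pursuer looks in one cell per stage, learns only whether the target has been found, and seeks to minimize the expected number of looks. We prove that no algorithm solves this partially observed stochastic shortest path problem exactly. For a fixed, large number of cells, it is undecidable whether the myopic policy is optimal, and no algorithm can always identify an optimal first look. There is also a single instance in which no optimal plan is computable. These results hold for any fixed positive rational detection probability, including one. They hold even when the chain is rational, reversible, strictly positive, started in equilibrium, and arbitrarily close to independent sampling. They concern exact optimality only.

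## 1 Introduction

Patek [13] developed dynamic programming for partially observed stochastic shortest path problems and illustrated it with the search for a randomly moving target. Value and policy iteration converge in that example, but he observed that the limiting structure of their iterates is unknown. He therefore used simulation to improve on a myopic policy. This leaves a basic question: can the search problem be solved exactly?

We show that it cannot, even in a much simpler model. Our pursuer has no sensor and no travel constraints, every look costs one unit, and the target does not react. The target performs a random walk on a weighted undirected graph, starting from the stationary distribution. For some fixed number of cells, no algorithm takes the rational transition matrix and returns an optimal first look. Nor can an algorithm decide whether the myopic policy, with ties broken by cell number, can be improved. For one particular matrix, optimal plans exist but none is computable.

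The difficulty is that the pursuer has very little control. There is only one transition matrix, and a look only reduces one coordinate of the target's unnormalized distribution. Reversibility makes the matrix diagonalizable with real eigenvalues, which excludes the usual clocks and shift registers. It also means that a look disturbs whatever stored information it reads. We construct sequences of looks whose disturbances cancel exactly, and we make every departure from these sequences suboptimal.

### 1.1 Related Literature

Search for a motionless target is solved by an index rule; see Matula [10]. The Markov model goes back to Pollock [15]. For two cells, Ross [16] conjectured that a threshold policy is optimal. MacPhee and Jordan [8] proved many cases, and Li [7] recently completed the proof. Brown [3] gave an algorithm for finite horizons and divisible search effort. Trummel and Weisinger [18] proved NP-hardness when the pursuer's path is constrained.

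Madani, Hanks and Condon [9] proved undecidability for general infinite-horizon partially observed and unobserved decision processes, building on results for probabilistic automata [5, 14]. For automata, Blondel and Canterini [2] fixed the dimension, and Rote [17] fixed the transition matrices as well. These constructions design a separate transition matrix for each action. We know of no earlier undecidability result for search for an uncontrolled Markov target, reversible or otherwise. Approximation is a different matter: with positive costs it is decidable in general [4].

We borrow several standard devices. Counter machines are treated by Minsky [11]. Testing an equation through a squared polynomial, evaluated by matrix products, is familiar from automata theory. Inseparable sets are the classical source of computable trees without computable paths [6]. Equation (5) below is a form of the symmetric rank-one update [12]. The new part is the exact simulation by a reversible target in Section 3.

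### 1.2 Outline

Section 2 defines the problem and gives a convenient way to specify reversible targets. Section 3 shows that optimal search can simulate a switched linear system. Section 4 applies the simulation to counter machines and proves the main result, Proposition 2. Section 5 summarizes.

## 2 Formulation

The target moves on $S=\{1,\dots,n\}$ with transition matrix $P$. At each stage the pursuer pays one unit and looks in a cell. If the target is there, it is found with probability $\alpha$, and the process terminates. If the look fails, the target moves and the next stage begins.

Throughout, we fix rational numbers $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$. All the problems we construct satisfy the following condition.

**Assumption A** *The matrix $P$ is rational, and it has a positive stationary distribution $\pi$ such that*
$$\pi_iP_{ij}=\pi_jP_{ji},\qquad |P_{ij}/\pi_j-1|\le\varepsilon,\qquad \forall\, i,j\in S. \tag{1}$$

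We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the associated operator norm.

### 2.1 Dynamic Programming Formulation

Failure is the only observation before termination. A deterministic policy from a given prior is therefore a sequence of cells $\omega=(u_0,u_1,\dots)$, which we call a *plan*. Randomized policies are mixtures of plans and do no better.

Let $D_u$ be the diagonal matrix that multiplies coordinate $u$ by $1-\alpha$. The cost of $\omega$ from the prior $x$, written as a row vector, is
$$J_\omega(x)=\sum_{t\ge0}x\,(D_{u_0}P)\cdots(D_{u_{t-1}}P)\,\mathbf 1 . \tag{2}$$
Under Assumption A, this series converges geometrically, uniformly in $\omega$. By compactness, $J^*(x)=\min_\omega J_\omega(x)$ is attained. Every tail of an optimal plan that is reached with positive probability is optimal for the corresponding posterior.

A plan is *myopic* if it always looks in a cell of largest posterior probability. We let $\mu_0$ denote the myopic policy that breaks ties in favor of the lowest-numbered cell.

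### 2.2 Reversible Targets of Low Rank

We specify targets through a *reduced model*. Its state is $(m,w)\in\mathbb R\times\mathbb R^D$, where $m$ is the probability that the search is still in progress. It has a diagonal matrix $\Lambda$ and a finite action set $U$. Each action $u$ has a weight $p_u>0$ and a vector $\phi_u\in\mathbb R^D$. The action costs $m$ and changes the state by
$$q=p_u(m+w\cdot\phi_u),\qquad m'=m-q,\qquad w'=(w-q\phi_u)\Lambda . \tag{3}$$
We call $q$ the *captured mass*. The dynamics and the cost are linear in the state.

The data are *admissible* if they are rational and
$$\sum_{u\in U}p_u<\frac{\alpha}{4},\qquad |\phi_u|\le1,\qquad 0<\Lambda_{ii}\le\frac{\varepsilon}{8D}. \tag{4}$$
On the cone $\mathcal K=\{(m,w):|w|\le m/(6D)\}$ we then have $\frac56p_um\le q\le m/3$ and $|w'|\le m/(32D)$. Hence $\mathcal K$ is invariant, and $m$ decreases geometrically under every plan.

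**Lemma 1** *Given admissible data and a positive rational $p_*\le\min_up_u$, one can compute a search problem satisfying Assumption A, with $U\subset S$, that has the following properties.*

1. *The number of cells depends only on $|U|$, $D$ and $p_*$.*
2. *A rational linear map takes states in $\mathcal K$ to unnormalized distributions on $S$ and takes $(1,0)$ to $\pi$. Under this map, looks in $U$ follow (3).*
3. *From these distributions, optimal plans and myopic plans look only in $U$.*

**Proof.** Give cell $u\in U$ the mass $\pi_u=p_u/\alpha$ and the vector $\phi_u$. We add *filler* cells so that
$$\sum_j\pi_j=1,\qquad \sum_j\pi_j\phi_j=0,\qquad \sum_j\pi_j\phi_j^{\mathsf T}\phi_j=I .$$

For each $u$, first add mass $\pi_u$ with vector $-\phi_u$. The mass used so far is below $1/2$. The matrix $I-2\sum_u\pi_u\phi_u^{\mathsf T}\phi_u$ is rational and positive definite. Symmetric Gaussian elimination writes it as $\sum_{i=1}^Da_i\psi_i^{\mathsf T}\psi_i$, with rational $\psi_i$ and rational $a_i>0$. Rescale so that $2D\le|\psi_i|^2\le8D$. Taking traces gives $\sum_i a_i\le1/2$.

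Add mass $a_i/2$ at each of $\pm\psi_i$, and put the remaining mass at the zero vector. Split each added mass equally among $\lceil36/p_*^2\rceil$ cells. Now set
$$P_{ij}=\pi_j(1+\phi_i\Lambda\phi_j^{\mathsf T}),\qquad x_j=\pi_j(m+w\cdot\phi_j).$$
The three moment identities show that $P$ is stochastic, that $x\mathbf 1=m$, and that $x\mapsto xD_uP$ is given by (3). Since $|\phi_j|^2\le8D$, Assumption A holds. Also, $m/2\le x_j/\pi_j\le3m/2$ on $\mathcal K$.

For part 3, normalize $m=1$. Repeating one look in $U$ shows that $J^*(x)\le2/p_*$. Suppose an optimal plan starts in a filler $i$. Let $v_j\ge1$ be the expected number of further looks under this plan if the first look fails and the target was in $j$.

The first look fails with probability at least $1/2$, so $\min_jv_j\le4/p_*$. The rows of $P$ agree within a factor of three, so $v_j\le12/p_*$ for every $j$. Changing only the first look to $j$ gives cost
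$$1+\sum_kx_kv_k-\alpha x_jv_j .$$
For the filler, $\alpha x_iv_i\le18\pi_i/p_*<p_*/2$. For $u\in U$, $\alpha x_uv_u\ge p_*/2$. This contradicts optimality. Likewise $\alpha x_i<p_*/2\le\alpha x_u$, so a filler is not myopic. Induction along the plan finishes the proof. **Q.E.D.**

An action can be designed to make a prescribed transition. Provided the denominators are nonzero, the action with
$$\phi=\frac{w-w'\Lambda^{-1}}{m-m'},\qquad \text{weight }\ \frac{m-m'}{m+w\cdot\phi} \tag{5}$$
takes $(m,w)$ to $(m',w')$. These data are rational functions of the two states.

## 3 Simulation of Switched Linear Systems

Fix an integer $d\ge2$ and a finite directed graph $\Gamma$. Loops and parallel edges are allowed, and every vertex has an outgoing edge. Some vertices are designated *initial*. Each initial vertex has no incoming edge and exactly one outgoing edge.

We split $w=(z,y)$, with $y\in\mathbb R^d$, and take $\Lambda=\operatorname{diag}(\lambda I,\nu I)$, where $0<\nu\le\lambda$. The component $z$ will make the pursuer follow a path in $\Gamma$. The component $y$ will carry a computation along that path.

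### 3.1 Confining the Pursuer to a Graph

Put $L=17d(5d^2+1)$. Consider the cube $[0,L]^k$, with one coordinate direction $e_v$ for each vertex $v$ of $\Gamma$ and two directions $e_a,e'_a$ for each edge $a$. Represent $v$ by the corner $Le_v$. Represent an edge $a$ from $v$ to $v'$ by the *route* through the corners
$$Le_v,\quad L(e_v+e_a),\quad Le_a,\quad L(e_a+e_a'),\quad Le_a',\quad L(e_a'+e_{v'}),\quad Le_{v'} .$$
Different routes can meet only at their ends.

The lattice points on the routes are called *nodes*, and the directed unit steps along them are called *arcs*. Each route has $6L$ arcs. Add one more node $o$, with a *starting arc* to each initial vertex. The arcs form the action set $U$.

Choose an angle $\theta\in(0,1/L)$ with rational sine and cosine. By the four-square theorem, there is $\zeta^0\in\mathbb Q^4$ with $|\zeta^0|^2=k-1+\cos\theta$. Put $\zeta_o=0$. For a lattice node $s$, put
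$$\zeta_s=\Big((-1)^{\sum_i s_i}(\cos s_i\theta,\ \sin s_i\theta)_{i=1}^k,\ \ \zeta^0\Big)\in\mathbb Q^{2k+4}.$$
These vectors are distinct and have equal lengths. For lattice nodes,
$$\zeta_s\cdot\zeta_{s'}=k-1+\cos\theta+(-1)^{\sum_i(s_i-s'_i)}\sum_i\cos\big((s_i-s_i')\theta\big). \tag{6}$$
Thus $\zeta_s\cdot\zeta_{s'}\ge0$, with equality exactly when $s$ and $s'$ are lattice neighbors.

Choose an integer $N>8|U|/\alpha$, and put $p=1/N$ and $\rho=1-p$. For a small rational $\eta>0$, let $z_s=\eta\zeta_s$. Give the arc $u$ from $s$ to $s'$ the data
$$\phi_u=\frac{z_s-(\rho/\lambda)z_{s'}}{p},\qquad p_u=\frac{p}{1+z_s\cdot\phi_u}. \tag{7}$$
These vectors have zero $y$-component, and we omit $y$ for now.

By (5), the arc $u$ takes $(1,z_s)$ to $\rho(1,z_{s'})$. Consequently, every infinite walk along the arcs costs exactly $\sum_t\rho^t=N$.

**Lemma 2** *If the rational number $\lambda$ is small enough, and then $\eta$ is small enough, the data are admissible and there is $\gamma>0$ with the following properties. Let $s$ be any node and let $u$ be an arc that does not leave $s$.*

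1. *From $(1,z_s)$, every plan in $U$ that starts with $u$ costs at least $N+\gamma$.*
2. *At $(1,z_s)$, the mass captured by $u$ is less than $p$, unless $u$ is a starting arc whose head is a lattice neighbor of $s$.*

**Proof.** As $\eta\to0$, we have $\phi_u=O(\eta)$ and $p_u\to p$. This gives admissibility.

Consider any plan $u_0,u_1,\dots$ in $U$, where $u_t$ goes from $s_t$ to $s_t'$. Put $\bar s_0=s$ and $\bar s_{t+1}=s'_t$. Call time $t$ a *jump* if $\bar s_t\ne s_t$.

Write the cost of the tail beginning at time $t$ as $V_t(m,z)=A_tm+B_t\cdot z$. Since $V_t(1,z_{s_t})=1+\rho V_{t+1}(1,z_{\bar s_{t+1}})$, telescoping gives
$$V_0(1,z_s)=N+\sum_{t\ge0}\rho^t\,B_t\cdot(z_{\bar s_t}-z_{s_t}). \tag{8}$$

On $\mathcal K$, each look captures a fraction $p+O(\eta)$ of the remaining mass. Hence $A_t=1/p+O(\eta)$ and $B_t$ is bounded, uniformly over plans. Equation (3) gives
$$B_t=\lambda B_{t+1}-p_{u_t}(A_{t+1}+\lambda B_{t+1}\cdot\phi_{u_t})\phi_{u_t}.$$
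It follows that $B_t=-\sum_{j\ge0}\lambda^j\phi_{u_{t+j}}+O(\eta^2)$.

Let $\bar\zeta,\zeta,\zeta',\zeta''$ be the vectors at $\bar s_t,s_t,s'_t,s'_{t+1}$, respectively. Using (7) and $\zeta\cdot\zeta'=0$, we obtain
$$\Delta_t:=\frac p{\eta^2}B_t\cdot(z_{\bar s_t}-z_{s_t})
=\frac\rho\lambda\,\bar\zeta\cdot\zeta'+(\bar\zeta-\zeta)\cdot(\rho\zeta''-\zeta)+R_t. \tag{9}$$
Here $|R_t|\le C\lambda+C'\eta$, where $C$ depends only on the node vectors, and $C'$ is independent of $\eta$, $t$ and the plan. If $t$ is not a jump, then $\Delta_t=0$.

Call time $t$ *long* if $\bar\zeta\cdot\zeta'>0$. A long time is necessarily a jump. Call the other jumps *short*.

Suppose that $t$ is a short jump and $t+1$ is not long. Then $s'_{t+1}$ is a neighbor of $s'_t$, and each of $\bar s_t,s_t$ is either $o$ or a neighbor of $s'_t$. We claim that the second term in (9) is positive.

- If $\bar s_t=o$, it equals $|\zeta|^2-\rho\,\zeta\cdot\zeta''\ge p|\zeta|^2$.
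- If $s_t=o$, it equals $\rho\,\bar\zeta\cdot\zeta''$. This is positive by (6), since the two nodes have the same parity.
- Otherwise, it equals
$$\rho(\bar\zeta-\zeta)\cdot(\zeta''-\zeta)+\tfrac p2|\bar\zeta-\zeta|^2 .$$
The second summand is positive. The first is nonnegative if $\zeta''\in\{\zeta,\bar\zeta\}$. If the three vectors are distinct, then $s_t'$ is a corner of the cube, and the three neighbors lie in different coordinate directions. Their vectors form an equilateral triangle, so the first summand is positive.

There are finitely many configurations. For small $\lambda$ and then small $\eta$, these short jumps therefore satisfy $\Delta_t\ge c_1>0$. All other short jumps satisfy $\Delta_t\ge-C_1$, and long times satisfy $\Delta_t\ge c_2/\lambda-C_1$. The positive constants $c_1,c_2,C_1$ do not depend on $\lambda$ or $\eta$.

Group each short jump that is followed by a long time with that long time. Let every other jump form a group by itself. For small $\lambda$, a group beginning at time $t$ contributes at least $c_1\rho^t$ to $\sum_j\rho^j\Delta_j$. Time $0$ is a jump, so (8) proves part 1 with $\gamma=c_1\eta^2/p$.

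For part 2, use the same notation at $t=0$. The captured mass minus $p$ has the sign of
$$(\bar\zeta-\zeta)\cdot\zeta-(\rho/\lambda)\,\bar\zeta\cdot\zeta'.$$
The first term is negative unless $u$ is a starting arc, in which case it is zero. Equation (6) now gives the claim. **Q.E.D.**

We fix such $\lambda$ and $\eta$, small enough that $|\phi_u|<1$ and $p_u>p/2$ for all $u$, and that every $(1,z_s,0)$ lies in the interior of $\mathcal K$.

### 3.2 Exact Linear Operations

We next perturb the data so that walking along a route operates on $y$. For a nonzero vector $e$, let
$$R_e(r)=I-(1-r)\,e^{\mathsf T}e/|e|^2 .$$
This matrix multiplies the direction $e$ by $r$ and fixes its orthogonal complement.

**Lemma 3** *For every sufficiently small rational $\nu>0$, the following holds. Fix a nonzero $e\in\mathbb Q^d$ and 17 consecutive arcs on one edge of the cube, leading from $s_0$ to $s_{17}$. Let $r<1$ be rational and sufficiently close to one, and let $c$ be rational with $|c|\le1-r$. The arcs can be given new rational data so that together they perform*
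$$(m,\ mz_{s_0},\ y)\ \longmapsto\ \big(\rho^{17}m,\ \rho^{17}mz_{s_{17}},\ \nu^{17}yR_e(r)\big) \tag{10}$$
*at total cost $m\sum_{t<17}\rho^t+c\,(y\cdot e)$. The new data tend to the old data as $r\to1$, uniformly in $c$.*

**Proof.** Each new vector will have a $y$-component of the form $\sigma e$. The part of $y$ orthogonal to $e$ is then multiplied by $\nu$ at each look and has no other effect. With $\xi=y\cdot e$, an action of weight $\tilde p$ and vector $(\tilde\phi,\sigma e)$ gives
$$q=\tilde p\,(m+z\cdot\tilde\phi+\xi\sigma),\quad m'=m-q,\quad z'=\lambda(z-q\tilde\phi),\quad \xi'=\nu(\xi-|e|^2q\sigma). \tag{11}$$
By linearity, it suffices to treat two inputs $(m,z,\xi)$: the *signal* $(0,0,1)$ and the *carrier* $(1,z_{s_0},0)$.

*Step 1: a block of seven looks.* Take seven consecutive arcs on the cube edge, with original data $(p_t,\phi_t)$, $0\le t\le6$. Each coordinate of $\phi_t$ is a linear combination of the $t$-th powers of the roots of
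$$\chi(X)=(X^2-1)(X^2+2X\cos\theta+1).$$
For a rational number $h$, define $Q_0,\dots,Q_6$ by
$$\sum_tQ_tX^t=(1-X)(1-X+h)\chi(\lambda X).$$
Then
$$\sum_tQ_t=0,\qquad \sum_t\lambda^{-t}Q_t\phi_t=0,\qquad \sum_t tQ_t=-h\chi(\lambda). \tag{12}$$

For a small rational $\tau$, we keep $p_t$ and $\phi_t$ and choose $\sigma_t$ so that the signal's captured mass is $\tau Q_t$. To do so, put
$$H_t=\frac{Q_t}{p_t}+\sum_{j<t}Q_j(1+\lambda^{t-j}\phi_j\cdot\phi_t),$$
and define recursively
$$\xi_0=1,\qquad \sigma_t=\frac{\tau H_t}{\xi_t},\qquad \xi_{t+1}=\nu\Big(\xi_t-\frac{|e|^2\tau^2Q_tH_t}{\xi_t}\Big). \tag{13}$$
For small $\tau$, we have $\xi_t=\nu^t(1+O(\tau^2))\ne0$. Substitution in (11) confirms that $q_t=\tau Q_t$, with
$$m_t=-\tau\sum_{j<t}Q_j,\qquad z_t=-\tau\sum_{j<t}\lambda^{t-j}Q_j\phi_j .$$
By (12), the signal ends exactly at $(0,0,\xi_7)$. Its total cost is exactly $-\tau h\chi(\lambda)$.

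Define the following constants at $h=0$:
$$\kappa_1=\sum_t\nu^{-2t}Q_tH_t,\qquad \kappa_2=\sum_t(\rho/\nu^2)^tH_t .$$
By (6) and (7), they do not depend on the position of the block. Equation (12) gives $H_6=Q_6(1/p_6-1-|\phi_6|^2)$. This is positive, because $Q_6=\lambda^4$, $p_6<1/4$ and $|\phi_6|<1$. Since $Q_t$ and $H_t$ do not depend on $\nu$, both constants are positive for all small $\nu$. Fix such a $\nu$.

As $\tau,h\to0$, (13) gives
$$\xi_7/\nu^7=1-|e|^2\kappa_1\tau^2(1+o(1)). \tag{14}$$
Now apply the block to the carrier at its first node. The $(m,z)$ components change by $o(1)$ from their original trajectory, and the captured masses are $p\rho^t+o(1)$. The carrier therefore acquires the $\xi$-component
$$\iota=-|e|^2p\,\nu^7\kappa_2\,\tau(1+o(1)). \tag{15}$$
We will cancel this unwanted component with a second block.

*Step 2: the signal.* Number the 17 looks from $0$. Place one block on looks $0,\dots,6$ and another on looks $8,\dots,14$. Their parameters are, respectively,
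$$\Big(\tau_1,\ h_1=-\frac{c}{\tau_1\chi(\lambda)}\Big)
\qquad\text{and}\qquad
\big(\tau_2=-(\nu/\rho)^8\tau_1,\ h_2=0\big).$$
Choose the rational number $\tau_1>0$ so that
$$|e|^2\kappa_1(\tau_1^2+\tau_2^2)=(1-r)(1+o(1))\qquad\text{as } r\to1 .$$
Since $|c|\le1-r$, we have $h_1\to0$.

Let $r_1$ and $r_2$ be the two ratios in (14). Then $r_1r_2=r+o(\tau_1^2)$. We remove the error by adjusting the last look of the second block. Keep the signal's captured mass $\tau_2Q_6$ fixed, and change $\sigma_6$ by $o(\tau_1)$ so that $r_2=r/r_1$ exactly. This requires solving one linear equation.

Next reset that look's weight so that the first equation in (11) still holds. The bracket in that equation was $\tau_2Q_6/p_6$ and has changed by $o(\tau_1)$. Hence the weight changes by $o(1)$, and (15) remains valid.

Looks $7$, $15$ and $16$ will have $\sigma=0$. Whatever their other data, they multiply the signal by $\nu$ at no cost. Thus the signal ends at $(0,0,\nu^{17}r)$ and has total cost $c$.

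*Step 3: the carrier.* Write $f_t=\rho^t(1,z_{s_t})$ for its original trajectory. Let $\iota_1$ and $\iota_2$ be the exact quantities (15) for the two blocks, and put
$$\vartheta=-\frac{\nu^8r_2\iota_1}{\rho^8\iota_2}.$$
This number is rational. By the choice of $\tau_2$, it tends to one.

Use (5) to choose look $7$ so that it takes the carrier's actual $(m,z)$ components to $\vartheta f_8$. After the second block, the carrier's $\xi$-component is
$$\nu^8r_2\iota_1+\vartheta\rho^8\iota_2=0 .$$
Its components $(m_t,z_t)$ equal $f_t+o(1)$ for $t\le15$.

Finally, use (5) to choose looks $15$ and $16$ so that the next two states are
$$f_{16}+\Big(\sum_{t\le15}(\rho^t-m_t),\ 0\Big)\qquad\text{and}\qquad f_{17}.$$
The carrier now has exactly the required final state and total cost. By continuity of (5), these three looks also tend to their original data. All the operations used are rational. **Q.E.D.**

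Call a rational matrix *elementary* if it is diagonal in the standard basis, or in a basis obtained from it by replacing some pair $e_i,e_j$ by $e_i+e_j,\ e_i-e_j$. Each such matrix is a product of $d$ matrices $R_e(r)$ with rational $r$, one for each basis vector. Elementary matrices are symmetric, but their products are general enough for our purpose.

**Lemma 4** *Every rational $d\times d$ matrix $M$ sufficiently close to $I$ is a product of $5d^2$ elementary matrices. The factors can be chosen to tend to $I$ as $M\to I$.*

**Proof.** Gaussian elimination writes $M$ as a product of a diagonal matrix and $d(d-1)$ coordinate shears, all tending to $I$. It suffices to write $\left(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right)$ with five factors, for small rational $b\ne0$.

For rational $t$ near zero and $a$ near one, put $t'=-ta/(1+t+ta)$ and
$$G=\begin{pmatrix}1+t&t\\t&1+t\end{pmatrix}
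\begin{pmatrix}a&0\\0&1\end{pmatrix}
\begin{pmatrix}1+t'&t'\\t'&1+t'\end{pmatrix}.$$
The three factors are elementary, and
$$G_{21}=0,\qquad G_{12}=\frac{t(1+t)(1-a^2)}{1+t+ta}.$$
As $b\to0$, choose $t\to0$ and $a\to1$ so that $G_{12}/b\to1$. The required shear is
$$\operatorname{diag}(b/G_{12},\,1/G_{22})\ G\ \operatorname{diag}\big(G_{12}/(bG_{11}),\,1\big).$$
Pad the full product with identity matrices. **Q.E.D.**

### 3.3 The Simulation

An infinite path $a_0,a_1,\dots$ from an initial vertex of $\Gamma$ determines a plan. It consists of the corresponding starting arc, followed by the routes of $a_0,a_1,\dots$. We say that this plan *encodes* the path.

**Proposition 1** *Given $\Gamma$ and $d$, there are integers $n,N$, a rational $\beta\in(0,1/2)$ and $\delta>0$ with the following property. For each edge $a$, fix a rational matrix $M_a$ with $\|M_a-I\|<\delta$ and a rational column vector $c_a$. For a row vector $y$ and an infinite path $\mathbf a$, define*
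$$\Phi(y,\mathbf a)=\sum_{j\ge0}\beta^j\,yM_{a_0}\cdots M_{a_{j-1}}c_{a_j}. \tag{16}$$
*From any nonzero $y\in\mathbb Q^d$, one can compute an $n$-cell problem satisfying Assumption A and a rational $b>0$ such that, from the stationary prior:*

1. *The plan encoding $\mathbf a$ costs $N+b\,\Phi(y,\mathbf a)$.*
2. *Every optimal plan encodes a path.*
3. *The myopic plans are exactly the plans that encode paths.*

*There is also one fixed problem satisfying Assumption A with the following property. From $y$ and an initial vertex $v$, one can compute a rational prior $x$ and a rational $b>0$ such that $J^*(x)=N+b\min_{\mathbf a}\Phi(y,\mathbf a)$, where the minimum is over paths from $v$.*

**Proof.** Fix $\nu\le\lambda$ as in Lemma 3. The cost series converges uniformly on $\mathcal K\cap\{m=1\}$ for admissible data with weights at least $p/2$. The least cost among plans with a given first action is therefore continuous in both the state and the data.

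Consequently, the strict comparisons of Lemma 2 persist when the data are close to (7) and the normalized state is close to $(1,z_s,0)$. In particular, only arcs leaving $s$ can then be optimal. There are finitely many routes, each of finite length. Hence there is $\varepsilon_0>0$ such that these comparisons hold throughout every route started at $(1,z_v,y')$, provided $|y'|<\varepsilon_0$ and the data change by less than $\varepsilon_0$. We take $\varepsilon_0$ small enough that the comparisons also hold at $(1,0,0)$, and that the data remain admissible with weights at least $p/2$.

Choose a rational $\delta_0\in(0,1)$ so that Lemma 3 changes the data by less than $\varepsilon_0$ whenever $1-\delta_0<r<1$. We require this for every position and for each of the finitely many directions used by elementary matrices. Put $r_0=1-\delta_0/2$.

Choose $\delta<1$ so that every factor $G$ supplied by Lemma 4 has all eigenvalues of $r_0G$ in $(1-\delta_0,1)$. Then $d$ applications of Lemma 3 implement $r_0G$, apart from the powers of $\nu$.

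We modify only the third cube edge of each route. It has room for exactly $d(5d^2+1)$ applications of Lemma 3. Use the first $d$ in the coordinate directions, each with ratio $r_0$. Use the others to implement the factors of $M_a$, with zero cost coefficients.

Let $y'$ be the $y$-component on entry to the route. The $i$-th of the first $d$ applications reads $\nu^{2L+17(i-1)}y'_i$. Their cost coefficients can therefore be chosen to contribute $b_0y'c_a$, where $b_0>0$ is a small rational number common to all edges.

The entire route of an edge $a$ from $v$ to $v'$ now performs
$$(m,mz_v,y')\longmapsto(\rho^{6L}m,\ \rho^{6L}mz_{v'},\ \beta y'M_a),
\qquad \beta=\nu^{6L}r_0^{5d^2+1}, \tag{17}$$
at cost $m\sum_{t<6L}\rho^t+b_0y'c_a$. We have $\beta<1/2$ and $\|\beta M_a\|\le\rho^{6L}$. Thus $|y'|/m$ does not increase from one vertex to the next.

Given $y$, let $y_0$ be a small positive rational multiple of it. Use (5) to make the starting arc to each initial vertex $v$ take $(1,0,0)$ to $\rho(1,z_v,y_0)$. Its weight remains $p$, and its vector becomes
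$$-(\rho/p)\,(z_v/\lambda,\ y_0/\nu). \tag{18}$$
Scale $y_0$ so that both its norm and this change of data are below $\varepsilon_0$. Apply Lemma 1 with $p_*=p/2$. Only the starting arcs and the fillers depend on $y$, and they do so computably. Summing the route costs proves part 1. Induction along an optimal plan proves part 2.

For part 3, at a vertex of $\Gamma$ all outgoing arcs are unmodified and capture exactly $pm$. At $o$, all starting arcs capture exactly $p$. Every other node has one outgoing arc. The strict comparisons from Lemma 2 exclude all other arcs, with one possible exception: the starting arc to $v$, at the node just after $v$.

At that node, $z$ is orthogonal to $z_v$, and the $y$-component is a positive multiple of $y_0$. By (18), the starting arc captures less than $pm$. The outgoing arc captures exactly $pm$. This proves part 3.

For the last assertion, leave the starting arcs unmodified. Take the prior that corresponds to $(1,z_v,y_0)$ and apply the same argument. **Q.E.D.**

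## 4 Search Problems with No Algorithmic Solution

### 4.1 Counter Machines

We use nondeterministic counter machines. Such a machine has finitely many states and finitely many nonnegative integer counters $C_i$. An instruction changes the state and may change one counter by one. It may have a guard $C_i=0$ or $C_i>0$, and every decrement of $C_i$ has the guard $C_i>0$. The input $\ell$ is placed in $C_1$, and the other counters start at zero. These machines can simulate Turing machines [11]. We designate some instructions as *rewarded*.

From a machine we build a graph $\Gamma$. Its vertices are the machine states, together with an initial vertex joined to the start state. We introduce further integer variables $K,T,W_1,\dots,W_4$, with initial values $K=\ell$, $T=\ell(\ell-1)/2$ and $W_i=0$. There are three kinds of edges.

1. The initial edge changes nothing and costs zero.

2. Every machine state has *waiting loops*. These increase $T$ by one and change each $W_i$ by $-1$, $0$ or $1$. There is one loop for each choice, and each costs zero.

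3. Every instruction $a$ gives an edge that performs the instruction and increases $K$ by one. Its cost, evaluated before these changes, is
$$2\big(2T-K(K+1)\big)^2+2G_a^2-g_a . \tag{19}$$
Here $g_a=1$ if $a$ is rewarded, and $g_a=0$ otherwise. We take $G_a=0$ when there is no guard, $G_a=C_i$ for the guard $C_i=0$, and $G_a=C_i-1-\sum_jW_j^2$ for the guard $C_i>0$.

Every edge translates the variables by a fixed vector, and every cost is a polynomial of degree at most four. Multiply all variables by a small positive rational number, and let $y$ list their monomials of degree at most four, including $1$. Each edge then acts by a rational matrix $M_a$ and has a cost of the form $yc_a$. The matrices tend to $I$ as the scale tends to zero, while $\Gamma$ and $d$ stay fixed. Proposition 1 therefore applies.

Call a use of an instruction *valid* if both squares in (19) vanish.

**Lemma 5** *A path minimizing (16) uses only valid instructions. The instruction sequences of paths that use only valid instructions are exactly the finite and infinite runs of the machine, where a finite run may stop at any point. There are positions $j_0<j_1<\cdots$, depending only on $\ell$, such that a run with rewards $g^{(0)},g^{(1)},\dots$ has*
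$$\Phi=-\sum_i g^{(i)}\beta^{j_i}. \tag{20}$$

**Proof.** An invalid instruction costs at least $1$, and every edge costs at least $-1$. If an invalid instruction occurs at position $j$, the cost from that position onward is at least
$$\beta^j\Big(1-\frac{\beta}{1-\beta}\Big)>0.$$
Waiting forever is better.

Validity forces every guard to hold. The equation $2T=K(K+1)$ forces exactly $K$ waiting loops immediately before each instruction. This fixes the positions and gives (20).

Conversely, consider any run. Its counters never exceed $K$. Whenever a guard $C_i>0$ holds, $C_i-1$ is a sum of four squares of integers in $[0,K]$. The $K$ waiting loops suffice to move the variables $W_j$ from their previous values in $[0,K]$ to these integers. A finite run is completed by waiting forever. **Q.E.D.**

### 4.2 Main Result

**Proposition 2** *Fix rational $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$. There are integers $n$ and $N$ for which the following are true.*

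1. *Given an $n\times n$ matrix $P$ satisfying Assumption A, it is undecidable whether $J^*(\pi)<N$. It is also undecidable whether $\mu_0$ is optimal from $\pi$.*
2. *No algorithm takes every such $P$ and returns the first look of an optimal plan from $\pi$.*
3. *There is one matrix satisfying Assumption A for which it is undecidable, given a rational prior $x$, whether $J^*(x)<N$.*
4. *There is one matrix satisfying Assumption A for which no optimal plan from $\pi$ is a computable sequence.*

**Proof.** For $i=0,1$, let $E_i$ be the set of $\ell$ such that the $\ell$-th Turing machine outputs $i$ on input $\ell$. These sets are disjoint and recursively enumerable. Diagonalization shows that no total computable function equals $0$ on $E_0$ and $1$ on $E_1$. In particular, both $E_0$ and $E_0\cup E_1$ are undecidable.

Take two deterministic counter machines, of which machine $i$ halts exactly on $E_i$. Reward only their halting instructions. Let $\Gamma$ be the disjoint union of their graphs, using a common list of variables, and apply Proposition 1. For each $\ell$ we obtain a matrix $P_\ell$, with $n$ and $N$ independent of $\ell$. Lemma 5 gives
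$$J^*(\pi)<N\ \text{ if }\ell\in E_0\cup E_1,
\qquad J^*(\pi)=N\ \text{ otherwise}. \tag{21}$$

Give the lowest cell numbers to the first arcs of the waiting loops. By part 3 of Proposition 1, $\mu_0$ enters one machine and then waits forever. Its cost is exactly $N$. This proves part 1.

If $\ell\in E_i$, every optimal plan begins with the starting arc of machine $i$. An algorithm returning an optimal first look would therefore separate $E_0$ from $E_1$. This proves part 2.

Part 3 follows from the last assertion of Proposition 1, applied to the initial vertex of machine $0$.

For part 4, use a nondeterministic machine that works in rounds, on input zero. In round $j$ it chooses and stores a bit $b_j$. It then enumerates $E_0$ and $E_1$ for $j$ steps. It stops if it has found some $i\le j$ with $i\in E_{1-b_i}$, and otherwise begins the next round. Reward every instruction.

The infinite runs are exactly those whose bits equal $0$ on $E_0$ and $1$ on $E_1$. Such runs exist because the sets are disjoint. By (20), they all have the same cost, and this cost is strictly smaller than that of any finite run. Every optimal search plan therefore encodes an infinite run. Its bits can be read effectively from the plan, so the plan cannot be computable. **Q.E.D.**

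### 4.3 Discussion

Clearing denominators in $\pi_iP_{ij}$ gives integer edge multiplicities. Each target above is therefore the simple random walk on a finite undirected multigraph with loops. If its positions were exactly independent, repeatedly looking in a most likely cell would be optimal. Proposition 2 applies with arbitrarily small relative departures from independence.

In part 4, the positions in (20) are $j_i=(i+1)(i+2)/2$. The optimal cost is thus
$$J^*(\pi)=N-b\sum_{i\ge1}\beta^{i(i+1)/2},$$
with $b$ and $\beta$ rational. The theta value $2q^{1/4}\sum_{i\ge0}q^{i(i+1)}$ is transcendental for every algebraic $q\in(0,1)$ [1]. Taking $q=\sqrt\beta$ shows that this optimal cost is transcendental. It is nevertheless easy to compute to any precision, although no computable plan attains it.

The results have definite limits. The number of cells is large, and we have not tried to minimize it. The graphs are not the grids of [13]. The constructions use exact ties and very small cost differences, so they do not show that approximation to a fixed accuracy is hard.

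## 5 Conclusions

We have shown that minimizing the expected time to find a Markov target has no exact algorithmic solution. This holds for a fixed number of cells and a rational, reversible, nearly independent target started in equilibrium. Neither an optimal first look nor the optimality of the myopic policy can be determined in general, and a single instance may have no computable optimal plan.

Value iteration converges geometrically on each of these problems, so plans of any prescribed positive accuracy can be computed. No stopping rule, however, can always turn the iterates into an exactly optimal first decision. A general algorithm for moving-target search must therefore settle for approximation, as was done in [13].

## References

[1] D. Bertrand. Theta Functions and Transcendence. *The Ramanujan Journal*, 1:339–350, 1997.

[2] V. D. Blondel and V. Canterini. Undecidable Problems for Probabilistic Automata of Fixed Dimension. *Theory of Computing Systems*, 36:231–245, 2003.

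[3] S. S. Brown. Optimal Search for a Moving Target in Discrete Time and Space. *Operations Research*, 28(6):1275–1289, 1980.

[4] K. Chatterjee, M. Chmelík, R. Gupta, and A. Kanodia. Optimal Cost Almost-Sure Reachability in POMDPs. *Artificial Intelligence*, 234:26–48, 2016.

[5] A. Condon and R. J. Lipton. On the Complexity of Space Bounded Interactive Proofs. *Proceedings of the 30th IEEE Symposium on Foundations of Computer Science*, pp. 462–467, 1989.

[6] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ Classes and Degrees of Theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

[7] Y. Li. A Proof of Ross's Conjecture for Two-Site Moving-Target Search. arXiv:2608.09368, 2026.

[8] I. M. MacPhee and B. P. Jordan. Optimal Search for a Moving Target. *Probability in the Engineering and Informational Sciences*, 9:159–182, 1995.

[9] O. Madani, S. Hanks, and A. Condon. On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems. *Artificial Intelligence*, 147:5–34, 2003.

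[10] D. Matula. A Periodic Optimal Search. *American Mathematical Monthly*, 71:15–21, 1964.

[11] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, 2006.

[13] S. D. Patek. *Partially Observed Stochastic Shortest Path Problems with Approximate Solution by Neuro-Dynamic Programming*. Technical Report SIE-030002, University of Virginia.

[14] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[15] S. M. Pollock. A Simple Model of Search for a Moving Target. *Operations Research*, 18(5):883–903, 1970.

[16] S. M. Ross. *Introduction to Stochastic Dynamic Programming*. Academic Press, 1983.

[17] G. Rote. Probabilistic Finite Automaton Emptiness Is Undecidable for a Fixed Automaton. arXiv:2412.05198, 2024.

[18] K. E. Trummel and J. R. Weisinger. The Complexity of the Optimal Searcher Path Problem. *Operations Research*, 34(2):324–327, 1986.
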